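# Concave-Convex Decomposition of Indefinite Kernels and Online Learnability

Claude

*Autonomous unpublished manuscript*

**Abstract.** Indefinite kernel logistic regression (IKLR) is trained by the concave-convex procedure (CCCP). The two convex functions that CCCP needs are obtained by writing the kernel as a difference of positive definite kernels, which ties the method to Kreĭn spaces. We ask which bounded symmetric kernels have a quadratic form that is a difference of two bounded convex functions, not necessarily quadratic, on the $\ell_1$ ball of coefficients. For kernels with finitely many values, we prove that this holds exactly when the kernel sections are online learnable. For a binary kernel of Littlestone dimension $d\ge1$, the least size of a decomposition lies between constant multiples of $\log(1+d)$ and $d$, and both orders occur. For real-valued kernels, finiteness of the sequential fat-shattering dimension at every scale is necessary. Its integrability over the scales is sufficient, and no weaker growth condition on it is sufficient. For kernels with unit diagonal, we also show that these decompositions characterize when CCCP for $\ell_1$-constrained IKLR, run with one splitting for all samples, reaches approximate stationarity uniformly over samples. For the truncated $\ell_1$ kernel in dimension $m$ with its usual parameter, a convex decomposition of size $O(m^2)$ exists, while every positive decomposition has size at least $2^{0.38m}$ when $m$ is a large multiple of ten.

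## I. Introduction

Many useful similarity measures violate Mercer's condition. Two examples are the truncated $\ell_1$ (TL1) kernel [20] and the Gaussian kernel of the affine-invariant distance between covariance matrices. Liu *et al.* [1] introduced IKLR to classify with such similarities. They write the kernel as a difference of two positive definite kernels. This *positive decomposition* places the model in a reproducing kernel Kreĭn space [2]. It also splits the objective into a convex and a concave part, so that CCCP [3] applies.

On the theoretical side, the existence of a positive decomposition is a recognized difficulty [4]. Criteria are known for invariant kernels [5], [6]. Every finite Gram matrix can be decomposed, but the diagonals of the two parts may grow without bound with the sample.

On the algorithmic side, CCCP needs less. Its two parts must be convex, but they need not be quadratic. The scope of the method therefore depends on a different question: *for which kernels is the regularizer a difference of convex functions whose size does not depend on the sample?*

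The closest earlier work is by Kalton, Konyagin and Veselý [7]. They proved that a continuous quadratic form on a Banach space is a difference of continuous convex functions exactly when its operator satisfies the unconditional martingale difference (UMD) inequality. They also showed that this is weaker than being a difference of nonnegative quadratic forms. It remains to decide which kernels satisfy such an inequality. Bounds on the depth of separated trees are known to give *approximation* by differences of convex functions [9]. For Banach spaces, however, they do not give the UMD inequality [8].

We answer the question in terms of the sequential fat-shattering dimension $d(\varepsilon)$ of the kernel sections. Finiteness of $d(\varepsilon)$ for all $\varepsilon>0$ characterizes online learnability [10]–[12]. Let $\mathrm{dc}(K)$ be the least size of a convex decomposition of a bounded symmetric kernel $K$ (Definition 1). Our contributions are as follows.

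1. We prove, with an absolute constant $C$, that
$$\mathrm{dc}(K)\le C\Big(\|K\|_\infty+\int_0^\infty d(\varepsilon)\,d\varepsilon\Big),\qquad d(\varepsilon)\le 2^{\,3+24\,\mathrm{dc}(K)/\varepsilon}.$$
Hence a kernel with finitely many values has $\mathrm{dc}(K)<\infty$ if and only if it is online learnable.
2. The integral in the first bound is optimal for every prescribed growth of $d(\varepsilon)$. For binary kernels, both bounds have the optimal order as bounds on $\mathrm{dc}(K)$.
3. For kernels with unit diagonal, $\mathrm{dc}(K)<\infty$ is equivalent to uniform convergence of a CCCP scheme for $\ell_1$-constrained IKLR that uses one splitting for all samples.
4. Both indefinite kernels used in [1] have convex decompositions of polynomial size. For the TL1 kernel, positive decompositions are exponentially larger.

The proof of the first bound uses several known ideas. The passage from martingales to convex functions is Burkholder's method [13], as used in [7] and, for online learning, in [17]. We also use Littlestone's prediction rule [10], the experts of [11], sequential symmetrization [12], random guessing of mistakes as in [14], and chaining with randomized covers [15], [16]. The new step is a rule that follows a kernel section along a measure-valued martingale of arbitrary length while changing its prediction only $d(\varepsilon)$ times.

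Section II reviews IKLR, and Section III defines convex decompositions. Section IV proves the main bounds. Section V treats CCCP, Section VI gives examples, and Section VII concludes. Throughout, $C$ denotes an absolute constant whose value may change.

## II. Review: Indefinite Kernel Logistic Regression

Let $K:\mathcal X\times\mathcal X\to\mathbb R$ be bounded and symmetric, with sections $K_x=K(x,\cdot)$. Take a sample $(x_i,y_i)_{i=1}^n$ with labels $y_i=\pm1$ and Gram matrix $\mathbf K$. For $\lambda>0$, the IKLR objective is
$$F(\alpha)=\frac1n\sum_{i=1}^n\ln\big(1+e^{-y_i(\mathbf K\alpha)_i}\big)+\frac\lambda2\alpha^\top\mathbf K\alpha .$$
Its gradient is
$$\nabla F(\alpha)=\mathbf K\Big(\lambda\alpha-\frac{y\odot\beta}{n}\Big),\qquad \beta_i=\frac1{1+e^{y_i(\mathbf K\alpha)_i}}.\tag{1}$$
If $\mathbf K$ has a negative eigenvalue, then $F$ is unbounded below. We therefore work on a ball $\|\alpha\|_1\le R$. For $R\ge1/\lambda$, this ball contains all solutions of $\lambda\alpha=y\odot\beta/n$, whatever the sample size.

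We measure positive decompositions by
$$\mathrm{pd}(K)=\inf\Big\{\sup_x\,(K_++K_-)(x,x):\ K=K_+-K_-,\ K_\pm\text{ positive semidefinite}\Big\},$$
with $\inf\emptyset=\infty$. The triangle inequality for the trace norm gives, for every Gram matrix on $n$ points,
$$\mathrm{pd}(K)\ge\|\mathbf K\|_{\mathrm{tr}}/n.\tag{2}$$

## III. Convex Decomposition Model

We regard coefficient vectors as finitely supported signed measures on $\mathcal X$, and write
$$a(f)=\sum_xa(x)f(x),\qquad K(a,b)=\sum_{x,x'}a(x)b(x')K(x,x'),\qquad Q(a)=K(a,a).$$
Let $\|Ka\|_\infty=\sup_x|a(K_x)|$, and let $B$ be the set of such measures with $\|a\|_1\le1$.

**Definition 1.** A function $G:B\to\mathbb R$ is a *control* for $K$ if $G+Q$ and $G-Q$ are convex. We let $\mathrm{dc}(K)$ be the infimum of all $M$ for which a control with values in $[0,M]$ exists.

A control gives the decomposition $Q=\frac12(G+Q)-\frac12(G-Q)$. Conversely, if $Q=g-h$ with $g,h$ convex, then $g+h$ is a control. Every control is convex, and its *midpoint gap* satisfies
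$$\tfrac12G(a+\Delta)+\tfrac12G(a-\Delta)-G(a)\ge|Q(\Delta)|.\tag{3}$$
Taking $a=0$ and polarizing gives $\|K\|_\infty\le2\,\mathrm{dc}(K)$. The quadratic form of $K_++K_-$ is a control, so $\mathrm{dc}(K)\le\mathrm{pd}(K)$. Moreover,
$$\mathrm{dc}(K)=\sup\{\mathrm{dc}(K|_{A\times A}):A\subset\mathcal X\text{ finite}\}.\tag{4}$$
Indeed, let $M$ exceed the right side. For each finite $A$, the functions in $[0,M]^B$ that are controls over $A$ form a nonempty closed set. These sets have the finite intersection property, so Tychonoff's theorem applies. Thus, adapting the decomposition to the sample does not reduce its worst-case size.

**Remark 1 (explicit controls).** For $r=1+1/\ln(3N)$, put $G_N(v)=e^2\ln(3N)\|v\|_r^2$ on $\mathbb R^N$. The midpoint gap of $\|\cdot\|_r^2$ is at least $(r-1)\|\Delta\|_r^2$ [18], so that of $G_N$ is at least $\|\Delta\|_1^2$. Hence $G_N$ controls every symmetric $N\times N$ matrix with entries in $[-1,1]$.

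Now let $|K|\le1$. Let $P_0=\{\mathcal X\},P_1,\dots$ be nested finite partitions such that sections from one cell of $P_k$ differ by at most $2^{1-k}$. Rounding both arguments of $K$ to cell representatives and telescoping shows that
$$G(a)=a(\mathcal X)^2+\sum_{k\ge1}2^{3-k}\,G_{|P_k|}\big((a(A))_{A\in P_k}\big)$$
is a bounded control whenever $\sum_k2^{-k}\ln|P_k|<\infty$.

This elementary construction fails for every binary kernel with infinitely many distinct sections. We replace covering numbers by the following standard quantity.

**Definition 2.** An *$\varepsilon$-tree in $V\subset\mathcal X$* is a complete binary tree with a point of $V$ at each leaf and a pair $(z,s)\in\mathcal X\times\mathbb R$ at each internal node. Leaves $x$ below the left child of that node must satisfy $K(x,z)\le s$. Leaves below the right child must satisfy $K(x,z)>s+\varepsilon$. Let $\dim_\varepsilon V$ be the supremum of the depths of such trees, with $\dim_\varepsilon\emptyset=-1$, and put $d(\varepsilon)=\dim_\varepsilon\mathcal X$.

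Following [12], we call $K$ *online learnable* if $d(\varepsilon)<\infty$ for all $\varepsilon>0$. If $K$ is binary, that is, $\{0,1\}$-valued, then $d(\varepsilon)$ is the Littlestone dimension of its sections for all $\varepsilon<1$.

## IV. Analysis of Convex Decompositions

We first construct controls from bounds on $d(\varepsilon)$. We then prove the converse and examine sharpness.

### A. Analysis of Sufficiency

The main result of this subsection is Theorem 1. It requires five lemmas, in which $\mathcal X$ is finite and $|K|\le1$.

An *$\eta$-walk* is a finite sequence of probability measures
$$\nu_t=\nu_{t-1}+\xi_t\Delta_t,\qquad t=1,\dots,T,$$
with $\nu_0$ fixed. Here the $\xi_t$ are independent fair signs, $\Delta_t$ depends only on $\xi_1,\dots,\xi_{t-1}$, and $\|\Delta_t\|_1\le\eta$. A point $o$ is *null* if $K_o=0$. The first lemma is a version of the construction in [7], [13].

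**Lemma 1.** *Suppose that $\mathcal X$ has a null point. If, for some $\eta>0$, every $\eta$-walk satisfies $\mathbb E\sum_t|Q(\Delta_t)|\le M$, then $\mathrm{dc}(K)\le8M$.*

*Proof.* Let $U(\nu)\in[0,M]$ be the supremum of $\mathbb E\sum_t|Q(\Delta_t)|$ over $\eta$-walks starting at $\nu$. Concatenating walks gives
$$U(\nu)\ge|Q(\Delta)|+\tfrac12U(\nu+\Delta)+\tfrac12U(\nu-\Delta)\qquad(\|\Delta\|_1\le\eta).$$
So the functions $-U\pm Q$ are midpoint convex on short segments of the simplex. By fine equal subdivisions, they satisfy the convexity inequality with rational weights on every segment. Being bounded, they are convex.

For probability measures $\mu,\mu'$, put $\bar\mu=(\mu+\mu')/2$ and $\Gamma(\mu,\mu')=-2U(\mu)-2U(\mu')-4U(\bar\mu)$. Since
$$Q(\mu-\mu')=2Q(\mu)+2Q(\mu')-4Q(\bar\mu),$$
both functions $\Gamma\pm Q(\mu-\mu')$ are jointly convex. Every $a\in B$ agrees off $o$ with some $\mu-\mu'$, and then $Q(\mu-\mu')=Q(a)$. Let $G(a)$ be the infimum of $8M+\Gamma$ over these pairs. Partial minimization preserves convexity, so $G$ is a control with values in $[0,8M]$. ∎

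In Lemmas 2–4, we fix $\varepsilon>0$ and $p\in(0,1]$, and write $d=d(\varepsilon)$. Lemma 2 adapts [10], [11].

**Lemma 2.** *(a) For each nonempty $V\subset\mathcal X$ there is $\varphi_V:\mathcal X\to[-1,1]$ such that, for every $z$, both sets*
$$V_z^\pm=\{x\in V:\ \pm(K(x,z)-\varphi_V(z))>\varepsilon\}$$
*have smaller dimension than $V$.*

*(b) There are at most $2^d\binom{N+d}{d}$ deterministic rules that answer queries $z_1,\dots,z_N$ one at a time, with the following property. For every $x$ and every query sequence, one of the rules gives all values $K(x,z_i)$ within $\varepsilon$.*

*Proof.* (a) Let $\varphi_V(z)$ be the least $s$ such that $\{x\in V:K(x,z)\le s\}$ has the dimension of $V$. The set $V_z^-$ has smaller dimension by minimality. If $V_z^+$ had the dimension of $V$, joining two trees at a root $(z,s)$ would give a deeper tree in $V$.

(b) Call the replacement of $V$ by $V_z^\pm$ an *update*, and set $\varphi_\emptyset=0$. Starting from $\mathcal X$, at most $d$ successive updates can retain a given $x$. A rule is a list of at most $d$ nondecreasing times, each with a sign. At time $i$, the rule applies its scheduled updates with $z=z_i$ and answers $\varphi_V(z_i)$. For a given $x$, schedule updates that retain $x$ for as long as the answer is wrong by more than $\varepsilon$. The number of lists is at most $2^d\binom{N+d}d$. ∎

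We next divide a walk into *epochs*. Put $t_0=0$. Let $t_r$ be the first $t>t_{r-1}$ at which some pair $x,x'$ satisfies
$$\nu_t\{|K_x-K_{x'}|>6\varepsilon\}>\nu_{t_{r-1}}\{|K_x-K_{x'}|>2\varepsilon\}+p.\tag{5}$$
If there is no such time, put $t_r=\infty$. Let $S$ be the number of $r\ge1$ with $t_r<\infty$.

**Lemma 3.** *If $d\ge1$, then $\mathbb ES\le Cd/p^3$.*

*Proof.* For a pair $w=(x,x')$, let $u_w$ and $v_w$ be the indicators of the sets on the left and right of (5). Let $w_r$ be the first pair, in a fixed order, that satisfies (5) at time $t_r$. If $t_r=\infty$, let $w_r$ be a pair with equal entries. Write $\nu^r$ for the walk at time $\min(t_r,T)$. For every $N$,
$$pN\,\mathbb P(S\ge N)\le\sum_{r=1}^N\mathbb E\big[\nu^r(u_{w_r})-\nu^{r-1}(v_{w_r})\big].\tag{6}$$

Generate the walk in stages. At stage $r$, run two independent continuations up to time $\min(t_r,T)$, obtaining pairs $w_r^+$ and $w_r^-$. Keep the continuation selected by a fresh fair sign $\zeta_r$. After stage $N$, complete the walk and draw $Z\sim\nu_T$.

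By optional stopping, $\mathbb E\nu^r(u_{w_r})=\mathbb E\,u_{w_r^{\zeta_r}}(Z)$. Given the earlier stages, the discarded pair has the same law as the kept pair and is independent of $Z$. Hence $\mathbb E\nu^{r-1}(v_{w_r})=\mathbb E\,v_{w_r^{-\zeta_r}}(Z)$.

At stage $r$, submit the four points of $w_r^+,w_r^-$ to the rules of Lemma 2(b). For each rule, let $b_r^\pm$ be $1$ if its two answers for $w_r^\pm$ differ by more than $4\varepsilon$, and $0$ otherwise. These numbers are determined before $\zeta_r$ is drawn. Since $K$ is symmetric, a rule that is accurate for $Z$ satisfies
$$u_{w_r^\pm}(Z)\le b_r^\pm\le v_{w_r^\pm}(Z)\qquad\text{for all }r.$$
By the Azuma–Hoeffding bound for a finite maximum, the right side of (6) is therefore at most
$$\mathbb E\max_{\text{rules}}\sum_{r=1}^N\zeta_r(b_r^+-b_r^-)\le\sqrt{2Nd\,\ln\big(2e(4N/d+1)\big)}.$$
For $N=d\lceil C/p^3\rceil$ with $C$ large, we get $\mathbb P(S\ge N)\le1/2$. Restarting at $t_N,t_{2N},\dots$ gives $\mathbb P(S\ge jN)\le2^{-j}$, so $\mathbb ES\le2N$. ∎

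The next lemma is the central step. Its bounds depend on neither $T$ nor $|\mathcal X|$.

**Lemma 4.** *For every walk there are functions $\varphi_0,\dots,\varphi_T:\mathcal X\to[-1,1]$, where $\varphi_t$ depends on $\xi_1,\dots,\xi_t$ and on an independent random seed $\omega$, with these properties.*

*(a) The sequence $(\varphi_t)$ changes at most $d$ times.*

*(b) There is $L=L(\xi)$ with $\mathbb EL\le Cd\ln(2/p)$ such that, for every sign sequence $\xi$ and every $x$,*
$$\mathbb P_\omega\Big(\nu_t\{|K_x-\varphi_t|>13\varepsilon\}\le7p\ \text{ for all }t\Big)\ge e^{-L(\xi)}.$$

*Proof.* If $d=0$, take $\varphi_t=\varphi_{\mathcal X}$ and $L=0$. Otherwise maintain a set $V$, initially $\mathcal X$. A *random update* at time $t$ draws $z\sim\nu_t$ and a fair sign, and replaces $V$ by $V_z^\pm$. Run the following procedure.

1. At the start $t_r$ of an epoch, toss a coin with heads probability $p^3/2$ until it shows tails. Make a random update after each head.
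2. Choose an *anchor* $x'$ with $\nu_{t_r}\{|K_{x'}-\varphi_V|>\varepsilon\}\le p$. If none exists, choose any point.
3. At each time $t_r\le t<t_{r+1}$, make random updates while $\nu_t\{|K_{x'}-\varphi_V|>7\varepsilon\}>4p$. Then output $\varphi_t=\varphi_V$.

After $d$ updates in total, freeze $V$ and output $\varphi_V$ from then on. This gives (a).

Fix $\xi$ and $x$. Call a run *good* if every update retains $x$, and each coin shows heads exactly when the current $V$ satisfies $\nu_{t_r}\{|K_x-\varphi_V|>\varepsilon\}>p$.

Suppose that a run has been good so far. Then $x$ itself qualifies in step 2, so the chosen anchor qualifies too. Hence $\nu_{t_r}\{|K_x-K_{x'}|>2\varepsilon\}\le2p$. By the definition of the epochs,
$$\nu_t\{|K_x-K_{x'}|>6\varepsilon\}\le3p\qquad(t_r\le t<t_{r+1}).\tag{7}$$
Together with the exit condition in step 3, this shows that a good run satisfies the event in (b). If a good run freezes, then $\dim_\varepsilon V=0$, so $|K_x-\varphi_V|\le\varepsilon$ everywhere and the event still holds.

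Whenever step 3 requests an update, (7) implies $\nu_t\{|K_x-\varphi_V|>\varepsilon\}>p$. The same inequality holds at the updates of step 1. Thus each update retains $x$ with conditional probability at least $p/2$. A good run has at most $d$ updates, at most $d$ heads and at most $S+1$ tails. The probability of a good run is therefore at least
$$(p^4/4)^d(1-p^3/2)^{S+1}.$$
Take $L=d\ln(4/p^4)+(S+1)p^3$ and apply Lemma 3. ∎

For a walk, let $\sigma_t\in\{\pm1\}$ be the sign of $Q(\Delta_t)$, taken to be $+1$ at zero. For a sequence of functions $g=(g_t)$, define
$$\mathcal T_t(g)=\sum_{i=1}^t\sigma_i\xi_i\,\Delta_i(g_{i-1}),\qquad\mathcal T=\mathcal T_T .$$
A single function is treated as a constant sequence. Orthogonality of martingale increments gives
$$\mathbb E\big[\nu_T(x)\,\mathcal T(K_x)\big]=\mathbb E\sum_t\sigma_t\,\Delta_t(x)\,\Delta_t(K_x).\tag{8}$$

**Lemma 5.** *Let $u>0$, and let $g_t$ depend on $\xi_1,\dots,\xi_t$. Suppose that $(g_t)$ changes at most $J$ times and that $|\Delta_t(g_{t-1})|\le u$ for all $t$. Let $\rho$ be the first $t$ with $|\nu_t(g_t)|>u$, or $T$ if there is none. Then*
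$$\mathbb E\exp\big(\mathcal T_\rho(g)/(8u)\big)\le2^{J+1}.$$

*Proof.* Put $\theta=1/(8u)$ and $W(b)=8u^2-\min(b^2,4u^2)$, so that $4u^2\le W\le8u^2$. For $|a|,|b|\le u$, a fixed sign $\sigma$ and a fair sign $\xi$,
$$\begin{aligned}\mathbb E\big[e^{\theta\sigma\xi a}W(b+\xi a)\big]&=(8u^2-b^2-a^2)\cosh\theta a-2\sigma ab\sinh\theta a\\&\le W(b)-a^2+\tfrac18a^2+\tfrac12a^2\le W(b).\end{aligned}$$
Let $J_t$ count the changes up to time $t$. A change multiplies $W(\nu_t(g_t))$ by at most $2$. Hence $e^{\theta\mathcal T_t(g)}2^{-J_t}W(\nu_t(g_t))$, stopped at $\rho$, is a supermartingale. The bounds on $W$ finish the proof. ∎

We can now state and prove the sufficient condition.

**Theorem 1.** *There is an absolute constant $C$ such that every bounded symmetric kernel, on any set, satisfies*
$$\mathrm{dc}(K)\le C\Big(\|K\|_\infty+\int_0^\infty d(\varepsilon)\,d\varepsilon\Big).$$

*Proof.* By scaling and (4), assume that $\|K\|_\infty=1$ and that $\mathcal X$ is finite. Add a null point. It cannot label an internal node of a tree, and it lies below at most one child of the root. So $d(\varepsilon)$ grows by at most one.

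Choose $k_*\ge1$ with $2^{-k_*}\ln|\mathcal X|\le1$, and fix an $\eta$-walk with $\eta=2^{-k_*}$. Summing (8) over $x$ gives $\mathbb E\sum_t|Q(\Delta_t)|\le\mathbb E\max_x\mathcal T(K_x)$. By Lemma 1, it suffices to show that
$$\mathbb E\max_x\mathcal T(K_x)\le C\Big(1+\int_0^1d(\varepsilon)\,d\varepsilon\Big).\tag{9}$$

*Step 1: approximation at level $k$.* Put $d_j=d(2^{-j})$ and $e_j=13\cdot2^{-j}$. For $1\le j\le k\le k_*$, let $\varphi^{j,k}$ be given by Lemma 4 with $\varepsilon=2^{-j}$ and $p=4^{j-k}$, using independent seeds. Set $\varphi^{0,k}=0$ and
$$\psi_t^k=\sum_{j=1}^k\big[\varphi_t^{j,k}-\varphi_t^{j-1,k}\big]_{3e_j},$$
where $[\cdot]_c$ denotes truncation to $[-c,c]$. Then $|\psi^k_t|\le39$.

Call $j$ *accurate at $z$* if $|K_x(z)-\varphi^{j,k}_t(z)|\le e_j$. The index $0$ is always accurate. If all indices are accurate, no truncation occurs and $|K_x(z)-\psi_t^k(z)|\le e_k$. If $j$ is the first inaccurate index, this error is at most $e_{j-1}+\sum_{i\ge j}3e_i=8e_j$.

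Say that level $k$ *succeeds for $x$* if the events of Lemma 4(b) hold for all $1\le j\le k$. In that case, for every $t$,
$$\nu_t\big(|K_x-\psi_t^k|\big)\le e_k+\sum_{j=1}^k56\,e_j4^{j-k}\le C_1\,2^{-k},\qquad C_1=1469.\tag{10}$$
The sequence $\psi^k$ changes at most $J_k=\sum_{j=1}^kd_j$ times. For every $\xi$ and $x$, level $k$ succeeds with probability at least $e^{-L_k(\xi)}$, where
$$J_k+\mathbb EL_k\le C\sum_{j=1}^k(k-j+1)\,d_j.\tag{11}$$

Add two more levels. Level $0$ is $\psi^0=0$. It always succeeds, and $J_0=L_0=0$. Level $k_*+1$ is the section of a uniformly random point, and it succeeds if that point is $x$. Thus $J_{k_*+1}=0$ and $L_{k_*+1}=\ln|\mathcal X|$. On success, both levels obey the bound $C_12^{-k}$ of (10).

*Step 2: chaining.* For fixed $\xi$, define
$$A_k(x)=\mathbb E_\omega\big[\mathcal T(\psi^k)\,\big|\,\text{level }k\text{ succeeds for }x\big].$$
Then $A_0(x)=0$ and $A_{k_*+1}(x)=\mathcal T(K_x)$.

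For $1\le k\le k_*+1$ and each fixed seed, apply Lemma 5 to $g=\psi^k-\psi^{k-1}$ with $u_k=3C_12^{-k}$. Its hypothesis holds because $|\Delta_t(g_{t-1})|\le78\eta\le u_k$. Let $Y_k$ be the resulting stopped transform, which does not depend on $x$. If both levels succeed for $x$, then (10) prevents early stopping, so $Y_k=\mathcal T(\psi^k)-\mathcal T(\psi^{k-1})$. Independence of the levels and Jensen's inequality give
$$\begin{aligned}A_k(x)-A_{k-1}(x)&=\mathbb E_\omega[Y_k\mid\text{both levels succeed for }x]\\&\le8u_k\Big(\ln\mathbb E_\omega e^{Y_k/(8u_k)}+L_k+L_{k-1}\Big).\end{aligned}$$
The last expression does not depend on $x$. By Jensen's inequality and Lemma 5, the logarithm in it has expectation at most $(J_k+J_{k-1}+1)\ln2$. Summing over $k$ and using (11), we obtain
$$\mathbb E\max_x\mathcal T(K_x)\le C\Big(1+2^{-k_*}\ln|\mathcal X|+\sum_{k\ge1}2^{-k}\sum_{j=1}^k(k-j+1)d_j\Big).$$
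The double sum equals $4\sum_{j\ge1}2^{-j}d_j$, which is at most $8\int_0^1d(\varepsilon)\,d\varepsilon$. This proves (9). ∎

### B. Analysis of Necessity

Inequality (3) says nothing about directions with $Q(\Delta)=0$. The next lemma shows that a bounded control must also be curved in these directions, unless $K\Delta=0$. From now on $\mathcal X$ is arbitrary.

**Lemma 6.** *Let $G$ be a control with values in $[0,M]$, where $M>0$. If $a,b\in\frac12B$ and $\|K(b-a)\|_\infty\ge\rho>0$, then*
$$J:=\tfrac12G(a)+\tfrac12G(b)-G\big(\tfrac{a+b}2\big)\ge M\,2^{-3-12M/\rho}.$$

*Proof.* Let $g$ be either of the functions $G\pm Q$. Their midpoint gaps on $[a,b]$ are nonnegative and sum to $2J$. By convexity, $g$ therefore lies within $4J$ of its chord on $[a,b]$.

Put $c=(2a+b)/3$ and $c'=(a+2b)/3$, so that $c=(a+c')/2$ and $c'=(c+b)/2$. Fix $w=\pm\delta_x$. For $0<t\le\frac12$, write $S_tg(c)=(g(c+tw)-g(c))/t$. The point $c+tw/2$ is the midpoint of $a$ and $c'+tw$. Convexity, and the symmetric argument with $b$, give
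$$S_{t/2}\,g(c)\le S_t\,g(c')+\frac{8J}t,\qquad S_{t/2}\,g(c')\le S_t\,g(c)+\frac{8J}t.$$
Use $g=G-Q$ in the first inequality and $g=G+Q$ in the second, and add them. Since $S_tQ(c)=2K(c,w)+tQ(w)$, the terms in $Q(w)$ cancel. With $\Sigma_t=S_tG(c)+S_tG(c')$, the result is
$$\tfrac43K(b-a,w)\le\Sigma_t-\Sigma_{t/2}+16J/t.$$
The points $c\pm w/2$ and $c'\pm w/2$ lie in $B$, so monotonicity of slopes gives $|\Sigma_t|\le4M$. Sum over $t=2^{-1},\dots,2^{-L}$ and take the supremum over $w$:
$$L\rho\le6M+24\cdot2^LJ.$$
The choice $L=\lceil12M/\rho\rceil$ gives $J\ge M2^{-L-2}$, as required. ∎

**Theorem 2.** *Every bounded symmetric kernel satisfies $d(\varepsilon)\le2^{\,3+24\,\mathrm{dc}(K)/\varepsilon}$ for all $\varepsilon>0$.*

*Proof.* Take a control with values in $[0,M]$, where $M>0$, and an $\varepsilon$-tree of depth $D$. Attach to each node one half of the uniform distribution on the leaves below it. The measure at an internal node is the midpoint of the measures $a,b$ at its children, and $\|K(b-a)\|_\infty\ge\varepsilon/2$. By Lemma 6, the average of $G$ over a level increases by at least $M2^{-3-24M/\varepsilon}$ from each level to the next. The total increase is at most $M$, so $D\le2^{3+24M/\varepsilon}$. ∎

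The two theorems give an exact characterization.

**Corollary 1.** *A symmetric kernel with finitely many values has $\mathrm{dc}(K)<\infty$ if and only if it is online learnable. If it is binary with Littlestone dimension $d\ge1$, then*
$$\tfrac1{32}\log_2(1+d)\le\mathrm{dc}(K)\le Cd.$$

*Proof.* The function $d(\varepsilon)$ is constant below the smallest gap between two values of $K$, and it vanishes for $\varepsilon\ge2\|K\|_\infty$. So it is integrable if it is finite everywhere. Theorems 1 and 2 give the equivalence and the upper bound. For the lower bound, let $\varepsilon\uparrow1$ in Theorem 2 and use $\mathrm{dc}(K)\ge1/2$. ∎

### C. Sharpness of the Bounds

**Theorem 3.** *(a) Let $D:(0,\infty)\to\{0,1,2,\dots\}$ be nonincreasing and eventually zero. There is a bounded symmetric kernel with $d(\varepsilon)\le D(\varepsilon)$ for all $\varepsilon$ and*
$$\mathrm{dc}(K)\ge\tfrac14\int_0^\infty D(\varepsilon)\,d\varepsilon .$$
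*The integral is allowed to be infinite.*

*(b) For each integer $N\ge1$, there is a binary kernel of Littlestone dimension at most $N$ with $\mathrm{dc}(K)\ge N/4$. There is also a binary kernel of Littlestone dimension at least $N$ with $\mathrm{dc}(K)\le128\ln(2N+1)$.*

*Proof.* We use the classical martingale which shows that $\ell_1$ is not a UMD space. On $\{0,1\}^N$, let $\ell(x,x')$ be the length of the common prefix. Let $K=(-1)^\ell w_\ell$, where $w_0\ge\dots\ge w_N\ge0$.

Fix a prefix of length $t-1$. Let $\Delta$ be half the difference of the uniform distributions below its two extensions. Then
$$Q(\Delta)=\tfrac12\Big(\mathbb E\big[(-1)^\ell w_\ell\mid\ell\ge t\big]+(-1)^tw_{t-1}\Big),$$
where the expectation is over independent uniform $x,x'$. This expectation is an alternating sum with nonincreasing terms. It therefore has sign $(-1)^t$ or vanishes, and $|Q(\Delta)|\ge w_{t-1}/2$. Applying (3) level by level gives
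$$\mathrm{dc}(K)\ge\tfrac12(w_0+\dots+w_{N-1}).\tag{12}$$

(a) Use the same kernel on infinite binary sequences, with zero diagonal and $w_l=\frac12\sup\{\varepsilon:D(\varepsilon)>l\}$, where $\sup\emptyset=0$. Then $2\sum_lw_l=\int D$. Applying (12) to the sequences that vanish after $N$ digits, and letting $N\to\infty$, proves the lower bound. Points sharing a prefix of length $L=D(\varepsilon)$ have sections within $2w_L\le\varepsilon$ of each other. The leaves of an $\varepsilon$-tree therefore have distinct prefixes of length $L$, so $d(\varepsilon)\le L$.

(b) For the first kernel, take $w_l=1/2$ and add the constant $1/2$. The constant does not affect (12), because each $\Delta$ has total mass zero. There are only $2^N$ points, so the dimension is at most $N$.

For the second kernel, let $\mathcal X$ consist of the elements and the subsets of $\{1,\dots,N\}$. Put $K(i,A)=K(A,i)=1$ if $i\in A$, and let all other values be zero. The dimension is at least $N$, and the empty set is null. Here $Q(\Delta)=2\sum_{i\le N}\Delta(i)\Delta(K_i)$. For a $1$-walk, Lemma 5 with $u=1$ and $J=0$ gives $\mathbb Ee^{\mathcal T(K_i)/8}\le2$. By (8),
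$$\mathbb E\sum_t|Q(\Delta_t)|\le2\,\mathbb E\max\big(0,\mathcal T(K_1),\dots,\mathcal T(K_N)\big)\le16\ln(2N+1).$$
Lemma 1 completes the proof. ∎

**Remark 2.** By Theorems 1 and 3, a growth condition $d\le D$ forces $\mathrm{dc}(K)<\infty$ exactly when $D$ is integrable. Integrability is not necessary for an individual real-valued kernel. The inner product on the unit ball of $\ell_2$ has $\mathrm{dc}(K)\le1$, while its dimension $d(\varepsilon)$ is at least of order $\varepsilon^{-2}$.

## V. CCCP Optimization for IKLR

We now show that boundedness of the decomposition is what CCCP needs in order to converge uniformly over samples.

A *splitting* is an even convex function $G:B\to\mathbb R$ with $G(0)=0$ such that $G+Q$ is convex. It is not assumed to be bounded. The quadratic form of $K_-$ in any positive decomposition is an example. Fix $\lambda,R>0$. For a given sample, put
$$\mathcal C=\{\alpha:\|\alpha\|_1\le R\},\qquad H(\alpha)=2\lambda R^2\,G\Big(\frac1{2R}\sum_i\alpha_i\delta_{x_i}\Big).$$
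Both $F+H$ and $H$ are convex on the ball of radius $2R$, and hence continuous on $\mathcal C$. Starting from $\alpha_0=v_0=0$, CCCP computes
$$\alpha_{k+1}\in\arg\min_{\alpha\in\mathcal C}\ F(\alpha)+H(\alpha)-\langle v_k,\alpha\rangle.\tag{13}$$
Since $H$ may be nonsmooth, we specify the next linearization. We take a subgradient $v_{k+1}\in\partial H(\alpha_{k+1})$ that certifies optimality in (13):
$$\langle\nabla F(\alpha_{k+1})+v_{k+1}-v_k,\ u-\alpha_{k+1}\rangle\ge0\qquad(u\in\mathcal C).\tag{14}$$
Stationarity is measured by $\mathrm{gap}(\alpha)=\max_{u\in\mathcal C}\langle\nabla F(\alpha),\alpha-u\rangle$. We say that CCCP *converges uniformly* if, for each $\delta>0$, there is $T_\delta$ such that every run on every sample has $\mathrm{gap}(\alpha_k)\le\delta$ for some $k\le T_\delta$.

**Theorem 4.** *Let $K$ be bounded and symmetric, and fix $\lambda,R>0$. If $\mathrm{dc}(K)<\infty$, then the scheme (13)–(14) converges uniformly for some splitting. If $K(x,x)=1$ for all $x$, the converse also holds.*

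*Proof.* Suppose that $\mathrm{dc}(K)<\infty$. Symmetrizing a bounded control and subtracting its value at $0$ gives a splitting that is a control with values in some $[0,M]$, $M>0$. Put
$$D_k(u)=H(u)-H(\alpha_k)-\langle v_k,u-\alpha_k\rangle,\qquad\Phi_u(\alpha)=\langle\nabla F(\alpha),\alpha-u\rangle .$$
On the ball of radius $2R$ we have $0\le H\le2\lambda R^2M$. Hence $\|v_k\|_\infty\le2\lambda RM$, and $0\le D_k\le6\lambda R^2M$ on $\mathcal C$. Relations (13) and (14) give
$$F(\alpha_{k+1})+D_k(\alpha_{k+1})\le F(\alpha_k),\qquad\Phi_u(\alpha_{k+1})\le D_k(u)-D_{k+1}(u).\tag{15}$$
By (1) and $\|K\|_\infty\le2M$, for $\alpha,\alpha',u\in\mathcal C$,
$$|\Phi_u(\alpha)-\Phi_u(\alpha')|\le\Lambda\|\mathbf K(\alpha-\alpha')\|_\infty,\qquad\Lambda=1+3\lambda R+RM.$$

Let $w=\lceil12\lambda R^2M/\delta\rceil$. Call a step *long* if $\|\mathbf K(\alpha_{k+1}-\alpha_k)\|_\infty>\delta/(2\Lambda w)$. The quantity $D_k(\alpha_{k+1})$ is at least twice the midpoint gap of $H$ on that step. By Lemma 6 and (15), each long step decreases $F$ by at least a positive amount that depends only on $\delta,\lambda,R,M$. We have $F(0)=\ln2$, and $F\ge-\lambda R^2M$ on $\mathcal C$. So the number of long steps is bounded independently of the sample.

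Hence there is an index $k$, also bounded independently of the sample, that is followed by $w$ steps that are not long. For each $u$, summing the second inequality of (15) over these steps gives an iterate with $\Phi_u\le\delta/2$. The Lipschitz bound then gives $\Phi_u(\alpha_k)\le\delta$. Thus $\mathrm{gap}(\alpha_k)\le\delta$.

For the converse, use the one-point sample $(x,+1)$. Then $F(\alpha)=\ln(1+e^{-\alpha})+\lambda\alpha^2/2$, independently of $x$. Since $\mathrm{gap}(0)=R/2$, there is $t\in(0,\frac12)$ such that $\mathrm{gap}(\alpha)>R/4$ whenever $|\alpha|\le2Rt$. Uniform convergence therefore gives $|\alpha_k|>2Rt$ for some $k\le T_{R/4}$.

At every step, $|v_{j+1}|\le|v_j|+1+\lambda R$. If $\alpha_{j+1}=0$, this holds because (14) forces $v_{j+1}=v_j-F'(0)$. Otherwise it follows from (14) with $u=0$, since $v_{j+1}\alpha_{j+1}\ge0$. Consequently,
$$2\lambda R^2G(\pm t\delta_x)\le H(\alpha_k)\le v_k\alpha_k\le T_{R/4}\,R(1+\lambda R)$$
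for every $x$. By convexity, $G$ is bounded on $tB$. The functions $h(a)=G(ta)/t^2$ and $h+Q$ are then bounded and convex on $B$, so $\mathrm{dc}(K)<\infty$. ∎

For a finite-valued kernel with unit diagonal, a uniformly convergent scheme of this form therefore exists exactly when the kernel is online learnable.

**Remark 3.** Theorem 4 concerns CCCP with a single splitting for all samples. Its iteration bound is large, and it is not a lower bound for other algorithms. For example, the Frank–Wolfe method finds approximate stationary points without any splitting [19]. We also do not claim that the control of Theorem 1 can be evaluated efficiently. The control of Remark 1 is explicit when it applies.

## VI. Examples

We consider the two indefinite kernels of [1] and one binary kernel. The first two are handled by a localization bound.

**Lemma 7.** *Suppose that, for every $z$, the set $\{x:|K(x,z)|>\varepsilon/2\}$ is covered by $P\ge1$ sets, in each of which the sections differ uniformly by at most $\varepsilon$. Then $d(\varepsilon)\le1+\log_2P$.*

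*Proof.* Let $(z,s)$ be the root of an $\varepsilon$-tree of depth $D\ge1$. If $s\ge-\varepsilon/2$, all right leaves have $K(x,z)>\varepsilon/2$. Otherwise all left leaves have $K(x,z)<-\varepsilon/2$. No two of these $2^{D-1}$ leaves lie in the same covering set. ∎

### A. The TL1 Kernel

Let $K(x,x')=\max\{\tau-\|x-x'\|_1,0\}$ on $\mathbb R^m$, with the value $\tau=0.7m$ used in [1].

**Proposition 1.** *This kernel has $\mathrm{dc}(K)\le Cm^2$. If $m$ is a sufficiently large multiple of ten, then $\mathrm{pd}(K)\ge2^{0.38m}$, already on $\{0,1\}^m$.*

*Proof.* An $\ell_1$ ball of radius $\tau$ is covered by at most $(1+4\tau/\varepsilon)^m$ balls of radius $\varepsilon/2$. Lemma 7 gives $d(\varepsilon)\le1+m\log_2(1+4\tau/\varepsilon)$, and $d(\varepsilon)=0$ for $\varepsilon\ge\tau$. Theorem 1 gives $\mathrm{dc}(K)\le Cm\tau$.

On $\{0,1\}^m$ we have $K(x,x')=f(x\oplus x')$, where $f(z)=(\tau-|z|)_+$. By (2), $\mathrm{pd}(K)$ is at least $\|\hat f\|_1$, the sum of the absolute values of the Walsh coefficients of $f$. Write $f=(\tau-|z|)+g$ with $g=(|z|-\tau)_+$. The affine part has Walsh norm $\tau$.

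With $i=\sqrt{-1}$, every Walsh character $\chi$ satisfies $|\sum_z\chi(z)\,i^{m-|z|}|=2^{m/2}$. Put $a=0.3m$ and $b_j=j\binom m{a-j}$. Then
$$2^{m/2}\|\hat g\|_1\ge\Big|\sum_{j=1}^ab_j\,i^{a-j}\Big|\ge|b_1-b_3+b_5-\cdots|\ge\frac{22}{49}\binom m{a-1},$$
because $b_{j+2}\le3(3/7)^2b_j$. The binary entropy of $0.3$ exceeds $0.881$, which proves the claim. ∎

### B. The Affine-Invariant Kernel

On the positive definite $r\times r$ matrices, let $K=\exp(-\mathrm{dist}^2/\sigma^2)$, where $\mathrm{dist}(A,A')=\|\log(A^{-1/2}A'A^{-1/2})\|_F$.

**Proposition 2.** *On the whole cone, $\mathrm{dc}(K)\le Cr^2(1+\sigma)$ for every $\sigma>0$.*

*Proof.* The cone is a complete simply connected manifold of dimension $N=r(r+1)/2$, with sectional curvatures in $[-1,0]$. By volume comparison, a ball of radius $\rho$ has between $1$ and $e^{N\rho}$ times the Euclidean volume.

For $\varepsilon<1$, the set in Lemma 7 lies in a ball of radius $\rho=\sigma\sqrt{\ln(2/\varepsilon)}$. A packing argument covers it by at most
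$$\big(1+4\rho/(\sigma\varepsilon)\big)^Ne^{N(\rho+\sigma\varepsilon/4)}$$
balls of radius $\sigma\varepsilon/2$. The kernel is $1/\sigma$-Lipschitz in each argument, so $d(\varepsilon)\le CN(1+\sigma)\ln(2/\varepsilon)$. Also $d(\varepsilon)=0$ for $\varepsilon\ge1$. Theorem 1 applies. ∎

### C. An Incidence Kernel

Let $\mathcal X$ be the projective plane over the algebraic closure of $\mathbb F_2$. Put $K(x,x')=1$ if $x\cdot x'=0$, and $K(x,x')=0$ otherwise. Neither Remark 1 nor Lemma 7 applies to this kernel.

**Proposition 3.** *This kernel has $\mathrm{dc}(K)\le C$ and $\mathrm{pd}(K)=\infty$.*

*Proof.* In an $\varepsilon$-tree with $\varepsilon<1$, following the right child twice imposes $x\cdot z=x\cdot z'=0$ for distinct $z,z'$. This determines $x$. The Littlestone dimension is therefore at most $2$, and Corollary 1 applies.

On the points defined over the subfield $\mathbb F_q$, the Gram matrix satisfies $\mathbf K^2=qI+\mathbf 1\mathbf 1^\top$. By (2), $\mathrm{pd}(K)\ge\sqrt q$ for every power $q$ of two. ∎

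## VII. Conclusion

The concave-convex structure used in IKLR extends well beyond kernels with a bounded positive decomposition. For kernels with finitely many values, a bounded convex decomposition exists exactly when the kernel sections are online learnable. For real-valued kernels, online learnability is necessary, and the integral of the sequential fat-shattering dimension gives an optimal sufficient growth condition. For the TL1 kernel, the convex decomposition is exponentially smaller than any positive one. It remains open whether controls of size $O(d)$ can be evaluated efficiently for binary kernels of Littlestone dimension $d$.
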